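# Differentially Private Caching Against Probing Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared cache lets an attacker learn about other requests from the hits and misses of its own. Ghazi et al. showed that making the sequence of hits and misses differentially private (DP) forces a linear number of misses, and they protected only the number of misses instead. We show that the obstacle is a single bit: the outcome of the protected request itself. We give a caching algorithm that hides any one request from an adaptive attacker who issues all other requests and sees their outcomes. For a known number $T$ of requests and $\varepsilon\le 1$, it gives $(\varepsilon,\delta)$-privacy with expected competitive ratio $O(\varepsilon^{-1}\log(2/\varepsilon)\log(T/\delta))$. This holds for every cache size $k$, with no additive term and no extra cache slots. The algorithm uses dummy misses and background loads. Both are charged to it, and the background loads are not visible to the attacker.

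For constant $\varepsilon$, $\delta=T^{-\Theta(1)}$, at least $T$ pages and $k\le T^{0.9}$, the resulting ratio $O(\log T)$ is optimal. If also $k=T^{\Omega(1)}$, it is within a constant factor of the best non-private ratio. When the cache contents must themselves be private, the optimal ratio rises to $\Theta(\varepsilon^{-1}\log k\log T)$, for $\delta=1/T$, $k\ge2$ and $k,1/\varepsilon\le T^{1/20}$.

## 1 Introduction

In online caching, requests for pages arrive one at a time, and an algorithm chooses which $k$ pages to keep in fast memory. Its cost is compared with that of the best schedule computed in hindsight. The optimal randomized competitive ratio is the harmonic number $H_k\approx\ln k$ [FKL+91, MS91].

When a cache is shared, each request changes what later requests experience. In Flush+Reload [YF14], an attacker learns that a victim touched a page because its own request for that page hits. In Prime+Probe [LYG+15], it learns about the victim because one of its own pages now misses. Related attacks apply to network caches [ACG+13] and to the prompt caches of language models [SX26]. In each case the attacker measures its own requests.

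Ghazi, Kumar, Manurangsi, Nelson, Sealfon and Zhou [GKM+26] asked whether differential privacy [DMNS06] can limit cache leakage without destroying the competitive ratio. They proved that protecting the whole sequence of hits and misses (*sequence-DP*) forces $\Omega(T)$ misses on every input of length $T$, for constant $\varepsilon$, small $\delta$ and at least $T$ pages. They then protected only the total number of misses (*cost-DP*), with ratio $O(\log(kT/\delta))$ and an additive term that grows with $k$. Cost-DP gives no guarantee against an attacker who sees which requests missed.

Earlier, Acs et al. [ACG+13] proposed answering a random number of initial requests for an item as misses, without a competitive analysis. Reineke and Salinger [RS15] studied how one changed request affects the number of misses, and pointed to DP as a possible application. Sun and Xiao [SX26] bound what a tenant can gain from shared content in terms of the permitted leakage. In this paper we determine, for constant $\varepsilon$ and standard choices of the other parameters, the competitive ratio of caching that is private against probes.

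### 1.1 Our Contributions

There are $n$ pages and $T\ge2$ requests $\mathcal R=r_1,\dots,r_T$, and the algorithm knows $T$. Before request $t$ it holds a set $C_t$ of at most $k$ pages, with $C_1=\emptyset$. It answers with a bit $b_t$. A *hit* ($b_t=0$) is allowed only if $r_t\in C_t$. On a *miss* ($b_t=1$) it loads $r_t$; as in [GKM+26], dummy misses on cached pages are allowed. It may then evict and load further pages in the background to reach $C_{t+1}$.

The cost $\mathsf{cost}(\mathcal R)$ counts all loads, and $\mathsf{OPT}(\mathcal R)$ is the offline optimum with the same $k$ slots. Any valid choice of sets and bits can be carried out with cost at most

$$2\sum_t b_t+\sum_t|C_{t+1}\setminus C_t|,\tag{1}$$

by restoring the displaced page after each miss. An algorithm is *$(\alpha,\beta)$-competitive* if $\mathbf E[\mathsf{cost}(\mathcal R)]\le\alpha\,\mathsf{OPT}(\mathcal R)+\beta$ for every $\mathcal R$ of length $T$.

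**Probe- and Content-DP.** Write $X\approx_{\varepsilon,\delta}X'$ if $\mathbf{Pr}[X\in S]\le e^\varepsilon\mathbf{Pr}[X'\in S]+\delta$ for all events $S$, and likewise with $X$ and $X'$ exchanged.

**Definition 1.1 (Probe-DP).** *An attacker chooses requests one at a time and sees the bit of each. At one time $t^*$ of its choice, it instead names two pages $x_0,x_1$. In world $i\in\{0,1\}$, page $x_i$ is then requested, and this one bit is withheld. An algorithm is $(\varepsilon,\delta)$-probeDP if the views of every attacker in the two worlds satisfy $\mathsf{view}_0\approx_{\varepsilon,\delta}\mathsf{view}_1$.*

For a non-adaptive attacker, this is sequence-DP with the bit of the changed request deleted. It is the challenge DP of Kaplan et al. [KMM+23], an interactive form of joint DP [KPRU14], applied to caching. We compare it with privacy of the cache itself under continual observation [DNPR10].

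**Definition 1.2 (Content-DP).** *An algorithm is $(\varepsilon,\delta)$-contentDP if, on any two request sequences that differ in one position, its cache contents satisfy $(C_1,\dots,C_{T+1})\approx_{\varepsilon,\delta}(C'_1,\dots,C'_{T+1})$.*

**Main Results.** Our main result is a probe-DP algorithm whose ratio is bounded independently of the cache size and of the number of pages.

**Theorem 1.3.** *For all $n,k,T$, all $\varepsilon\in(0,1]$ and all $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-probeDP algorithm with*

$$\mathbf E[\mathsf{cost}(\mathcal R)]\le O\!\left(\frac1\varepsilon\,\log\frac T\delta\,\cdot\,\log\Big(1+\min\Big\{k,\frac1\varepsilon\Big\}\Big)\right)\cdot\mathbf E[\mathsf{OPT}(\mathcal R)].$$

*The bound holds even if each request is chosen after seeing all earlier bits.*

A short group-privacy argument shows that the factor $\varepsilon^{-1}\log(1/\delta)$ is needed when there are many pages.

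**Theorem 1.4.** *Let $L=\min\big\{T,\big\lfloor\frac1\varepsilon\ln\frac{1}{2(k/n+\delta/\varepsilon)}\big\rfloor\big\}$. Every $(\varepsilon,\delta)$-probeDP algorithm that is $(\alpha,T/4)$-competitive has $\alpha\ge L/8$.*

**Corollary 1.5.** *Let $\varepsilon\in(0,1]$ be constant, $\delta=T^{-\Theta(1)}$, $n\ge T$ and $k\le T^{0.9}$. The optimal competitive ratio under $(\varepsilon,\delta)$-probeDP is $\Theta(\log T)$. If $k=T^{\Omega(1)}$, this is $O(H_k)$.*

The natural way to resist probes is to make the contents private, so that every probe becomes post-processing. Our last theorem shows that this approach must lose a factor of $\log k$.

**Theorem 1.6.** *(i) For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-contentDP algorithm that is $(O(\varepsilon^{-1}H_k\log(T/\delta)),0)$-competitive.*

*(ii) Let $T$ be sufficiently large, $2\le k\le T^{1/20}$, $n>k$, $T^{-1/20}\le\varepsilon\le1$ and $\delta\le T^{-1/4}$. Every $(\varepsilon,\delta)$-contentDP algorithm that is $(\alpha,T^{1/20})$-competitive has $\alpha=\Omega(\varepsilon^{-1}\log k\log T)$.*

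For example, take constant $\varepsilon$, $\delta=1/T$, $n\ge T$ and $k=\lfloor T^{1/20}\rfloor$. The optimal ratio is then $\Theta(\log T)$ under probe-DP and $\Theta(\log^2T)$ under content-DP. Cohen et al. [CLN+24] proved a separation of the same kind for online learning, between releasing predictions and releasing hypotheses.

Two questions remain open. We do not know whether the last logarithm in Theorem 1.3 is needed as $\varepsilon\to0$, or whether the dependence on $T$ can be removed when $\delta\gg1/T$.

**Techniques.** The generic transformation of [KMM+23] squares the number of mistakes, so it does not give a competitive ratio. We start instead from two known tools. The sparse vector technique [DNR+09], used as in the private partitions of [DNRR15], emits a *token* for a page after about $N=\Theta(\varepsilon^{-1}\log(T/\delta))$ requests for it. The phases of Marker [FKL+91] are then run on the tokens. This alone gives ratio $O(N\log k)$, since every wrong eviction takes $N$ misses to notice.

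To remove the $\log k$, we let the miss probability of a page fall long before it receives a token. The probabilities follow a multiplicative-weights rule, as in [BBK99, BBN12], and are renormalized only at privately chosen times, in the spirit of [HR10, AFKT23]. Three ingredients make this work:

- The weight function is exponential for small weights and linear for large ones, so one request moves very little probability mass.
- Weights fall only at secretly sampled requests. The effect of the protected request can then be attributed to a later request for the same page.
- A rounding scheme keeps the evicted pages correctly distributed even given everything the attacker has seen.

**Motivation.** Two scenarios show what the definitions cover. Both protect a single request; a group of requests is protected with the usual loss in parameters [KMM+23].

*Scenario 1: A shared service.* Clients of a proxy or database see whether their own requests were fast. Probe-DP protects a request even if all other requests come from colluding clients. It therefore covers leakage through shared pages and leakage through evictions. It assumes that background loads, and the service time of the protected request, cannot be measured by other means.

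*Scenario 2: An inspectable cache.* If the attacker can list the cached pages between requests, content-DP is the appropriate notion, and Theorem 1.6 gives its price. Neither definition covers an attacker who sees the protected request miss. That case remains subject to the impossibility result of [GKM+26].

## 2 Preliminaries

In Sections 3–5 we fix

$$\rho=\frac1{\lceil35/\varepsilon\rceil},\qquad \ell=\Big\lceil\ln\frac{16T^2}{\delta}\Big\rceil,\qquad w=\frac\ell\rho,\qquad N=5w,\qquad\gamma=\frac1{16}.$$

The distribution $\mathrm{Lap}(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$.

A *monitor* with threshold $\theta$ and scale $\sigma$ receives values $D_1,D_2,\dots$. It draws a noise $\xi$ at its first query and a fresh noise $\nu_j$ at each query $j$. It *fires*, and stops, at the first $j$ with $D_j+\nu_j\ge\theta+\xi$. Each noise is $\mathrm{Lap}(\sigma)$ conditioned on $[-\sigma\ell,\sigma\ell]$. Hence a monitor can fire only if $D_j\ge\theta-2\sigma\ell$, and it must fire if $D_j\ge\theta+2\sigma\ell$.

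An *ideal* monitor uses unconditioned noise. The following is the standard sparse vector guarantee.

**Lemma 2.1.** *If $|D_j-D'_j|\le\Delta$ for all $j$, then the probability that an ideal monitor fires at a given query differs between $D$ and $D'$ by a factor of at most $e^{3\Delta/\sigma}$. The same holds for the probability that it has not fired by a given query.*

*Proof.* The probability of firing at query $j$ is

$$\mathbf E_\xi\Big[\mathbf{Pr}[\nu_j\ge\theta+\xi-D_j]\prod_{i<j}\mathbf{Pr}[\nu_i<\theta+\xi-D_i]\Big].$$

Replace $D$ by $D'$ and $\xi$ by $\xi+\Delta$. No factor of the product over $i<j$ decreases. The first factor shrinks by at most $e^{2\Delta/\sigma}$, and the density of $\xi$ by at most $e^{\Delta/\sigma}$. For the second claim, omit the first factor. ∎

## 3 A Probe-DP Caching Algorithm

We first define a miss probability $q_p$ for every page $p$, and then realize these probabilities with $k$ slots.

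### 3.1 Tokens and Phases

From its first request on, each page $p$ has a monitor with threshold $3w$ and scale $1/\rho$. At the end of every step, the monitor is queried with the number of requests for $p$ since its last token, or since the start. When it fires, a token for $p$ is emitted and a new monitor replaces it.

The tokens for $p$ cut time into *stretches*. Every stretch contains at most $N$ requests for $p$, and a stretch that ends in a token contains at least one.

We maintain a set $M$ of *marked* pages, a set $U$ of *unmarked* pages and a counter $c$. Initially $M=U=\emptyset$ and $c=0$. A token for a page of $M$ is ignored. A token for $p\notin M$ is processed as follows.

- If $|M|=k$, begin a new *phase*: set $U\leftarrow M$, $M\leftarrow\emptyset$ and $c\leftarrow0$.
- Add $p$ to $M$. If $p\in U$, remove it from $U$. Otherwise increase $c$ by one.

We always have $|M|,|U|\le k$. In the first phase $U=\emptyset$, and in later phases $|M|+|U|=k+c$. During one phase, a page receives at most $N$ requests while it is in $U$.

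Let $m$ be the smallest power of two with $m\ge\max\{c,1\}$. From the first token on, an *epoch* is a maximal period in which the phase and $m$ do not change. Let $c_i$ be the final value of $c$ in phase $i$, and let $K=\sum_ic_i$.

**Lemma 3.1.** *In every execution, $K\le9\,\mathsf{OPT}(\mathcal R)$, and the values of $m$ sum to at most $4K$ over all epochs.*

*Proof.* Take an optimal schedule for $\mathcal R$, and let $O_t\ni r_t$ be its cache when it serves request $t$. We turn it into a schedule that serves the tokens as requests.

A token for $p$ in step $t$ is free if $p\in O_t$. Otherwise we load $p$ and then restore $O_t$, using at most two loads. In that case $p$ was requested in the stretch that just ended, so the optimal schedule evicted $p$ during that stretch. Distinct tokens are thus charged to distinct evictions. The new schedule makes at most $3\,\mathsf{OPT}$ loads.

It makes at least $c_1$ loads in total. For $i\ge2$, the tokens of phases $i-1$ and $i$ name $k+c_i$ distinct pages, so it makes at least $c_i$ loads during those two phases. Hence $K\le3\cdot3\,\mathsf{OPT}$.

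Within phase $i$, the values of $m$ are distinct powers of two below $2c_i$. Their sum is at most $4c_i$. ∎

### 3.2 Miss Probabilities

We set $q_p=0$ for $p\in M$ and $q_p=1$ for $p\notin M\cup U$. For pages of $U$, each epoch has two stages, either of which may be empty.

**Early stage: $|U|\ge m/\rho$.** Define

$$f(z)=\begin{cases}e^z/w,&z\le0,\\ \min\{(1+z)/w,\ 1/2\},&z\ge0.\end{cases}$$

This function is continuous and, outside one point, satisfies

$$0\le f'\le\min\{f,\,1/w\}.\tag{2}$$

Each $p\in U$ has a *score* $a_p$, which is $0$ when the stage begins. The stage is divided into *rounds*. At the start of a round, set $s_p=0$ for all $p\in U$, and let $\lambda$ be the smallest solution of

$$\sum_{p\in U}f(\lambda-a_p)=4m.$$

A solution exists because $|U|/2>4m$. During the round, $\lambda$ and the scores stay fixed, and

$$q_p=f(\lambda-a_p-\gamma s_p)\qquad(p\in U).$$

After a request for $p\in U$ is answered, it is *sampled* with probability $\rho$. Sampling increases $s_p$ by one.

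Each round has a monitor with threshold $m/2$ and scale $1/w$. It is queried after every step with the *deficit* $D=4m-\sum_{p\in U}q_p$, for the current set $U$. When it fires, the round is *complete*. We then update

$$a_p\leftarrow a_p+\gamma s_p+\eta_p\qquad(p\in U),$$

with independent $\eta_p\sim\mathrm{Lap}(\gamma)$, and start a new round.

Since $2\ell/w=2\rho\le1/4$, a complete round ends with $D\ge m/4$. For the same reason, $\sum_{p\in U}q_p\ge3m$ at every request.

**Late stage: $|U|<m/\rho$.** Let $u$ be the smallest power of two with $u\ge\max\{|U|,1\}$, and set $q_p=\min\{1,8m/u\}$ for $p\in U$. A round of this stage is a maximal period with one value $u\ge16m$. In such a round, $q_p\le1/2$ and $4m\le\sum_{p\in U}q_p\le8m$. Once $u\le8m$, we have $q_p=1$ on $U$ for the rest of the epoch.

**Order of operations.** Step $t$ proceeds as follows.

1. Answer $r_t$, missing with probability $q_{r_t}$.
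2. In the early stage, if $r_t\in U$, toss its sampling coin.
3. Query the token monitors, and process the emitted tokens in order of page index.
4. If the early stage of item 2 is still running, query its round monitor. Otherwise set up whichever stage now applies.
5. Update the cache as described next.

### 3.3 Realizing the Probabilities

The cache is $M\cup(U\setminus H)$ for a set $H\subseteq U$ of *holes*. During rounds we keep $|H|=m\ge c$, and outside rounds we take $H=U$. In both cases the cache holds at most $k$ pages.

The next lemma is applied to each round, with weights $q_p$ on $U$. A page that leaves $U$ gets weight zero. The *history* consists of the requests, the bits and all randomness used so far, except the coins of the lemma itself.

**Lemma 3.2.** *Suppose that weights $q_p\in[0,1/2]$ are determined by the history and never increase. Suppose that they initially sum to at most $8m$, and sum to at least $3m$ at every request. Then one can maintain $m$ holes of positive weight, and answer requests, so that:*

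*(i) every request for a hole is a miss;*

*(ii) given the history, a request for $p$ misses with probability exactly $q_p$;*

*(iii) the expected number of times a page stops being a hole is $O(m+\mathbf E\sum_tq_{r_t})$.*

*Proof.* We keep $m$ disjoint *bins* of pages, each of total weight in $[1,5/2]$. A bin is created by collecting unassigned pages, in index order, until their weight reaches $2$. This is possible because the other bins leave weight at least $3m-\frac52(m-1)>2$. If the weight of a bin falls below $1$, the bin is dissolved and a new one is created before the next request.

Each bin $B$ has one hole. Let $\pi_p=q_p/\sum_{p'\in B}q_{p'}$ for $p\in B$, so that $\pi_p\le q_p$. We maintain the invariant that, given the history, the holes are independent and each has the law $\pi$ of its bin. A new bin draws its hole from $\pi$.

A request for a page $p$ in no bin gets a dummy miss with probability $q_p$. Suppose instead that $p$ lies in a bin. If $p$ is the hole, the request misses. Otherwise it gets a dummy miss with probability $(q_p-\pi_p)/(1-\pi_p)$. This gives (i) and (ii). We restore the invariant in that bin as follows.

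- After a miss, redraw the hole from $\pi$.
- After a hit, the hole has law $\pi$ conditioned on not being $p$. Move it to $p$ with probability $\pi_p$, which makes its law $\pi$ again.

These rules move a hole with probability at most $2q_p$.

Now suppose the weight of a bin falls from $W\ge1$ to $W-d\ge1$. The old and new laws are both at least $q^{\rm new}/W$ pointwise, so their total variation distance is at most $d/W\le d$. An optimal coupling restores the invariant and moves the hole with probability at most $d$. A bin is dissolved only after losing weight at least $1$. The total weight lost is at most $8m$, which proves (iii). ∎

## 4 Competitive Analysis

The main step is to show that the cost of an early stage does not grow with $k$.

**Lemma 4.1.** *Condition on the history at the start of an early stage. The expected number of its rounds is $O(\ell)$. The expected sum of $q_{r_t}$ over its requests with $r_t\in U$ is $O(mN)$.*

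*Proof.* Since $U\neq\emptyset$, at least $k$ distinct pages have been requested. Hence $\ln k\le\ln T\le\ell$. Let $F(z)=\int_{-\infty}^zf$, and define the potential

$$V(U,a)=\max_{y\in\mathbb R}\Big\{4my-\sum_{p\in U}F(y-a_p)\Big\}.$$

The expression is concave in $y$, so the value $\lambda$ chosen at the start of a round attains the maximum.

*The gain of a round.* Consider a round that starts with $U,a,\lambda$ and ends with unmarked set $U'$ and counts $s$. For the last round, which is incomplete, take $U'$ to be the unmarked set at its last request, or $U$ if it has no request. In all cases $|U'|\ge m/\rho$. Put $z_p=\lambda-a_p-\gamma s_p$, and define the *gain*

$$\Gamma=\sum_{p\in U}F(\lambda-a_p)-\sum_{p\in U'}F(z_p).$$

By (2), $F(z)-F(z')\ge f(z)-f(z')$ for $z\ge z'$, and $F\ge f$. So a complete round has $\Gamma\ge D\ge m/4$.

Also by (2), $F(z)-F(z-\gamma)\ge\gamma e^{-\gamma}f(z)\ge f(z)/18$. Telescoping over the sampled requests for each page gives, in every round,

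$$\sum_{t\text{ sampled}}q_{r_t}\le18\,\Gamma.\tag{3}$$

Let $Z$ be the number of complete rounds and $G$ the total gain of the stage. Then $G\ge mZ/4$.

*The potential grows with the gain.* Since $\ln f$ is $1$-Lipschitz,

$$F(z+x)\le F(z)+xf(z)+f(z)\big(e^{|x|}-1-|x|\big).$$

For $\eta\sim\mathrm{Lap}(\gamma)$, we have $\mathbf E\eta=0$ and $\mathbf E[e^{|\eta|}-1-|\eta|]=\gamma^2/(1-\gamma)=1/240$. Also $\sum_{p\in U'}f(z_p)\le4m$. Evaluating the new potential at the old $\lambda$, a complete round satisfies

$$\mathbf E_\eta\,V(U',a+\gamma s+\eta)\ge V(U,a)+\Gamma-\frac m{60}.$$

The last round satisfies $V(U',a+\gamma s)\ge V(U,a)+\Gamma$; call the left side $V_{\rm end}$. Taking $y=-\ln k$ shows that the initial potential is at least $-4m\ln k-1\ge-5m\ell$. There are at most $T$ complete rounds, so we may sum these bounds:

$$\mathbf EV_{\rm end}\ge-5m\ell+\mathbf EG-\frac m{60}\,\mathbf EZ.\tag{4}$$

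*The potential stays small.* Let $A$ be the largest value of $a_p+\gamma s_p$ over $p\in U'$ at the end of the last round. We have $f(z)\ge4\rho$ for $z\ge4\ell$, so $F(z)\ge4\rho\max\{z-4\ell,0\}$. Since $|U'|\ge m/\rho$, this gives

$$V_{\rm end}\le4m(A+4\ell).\tag{5}$$

To bound $A$, let $n_p\le N$ count the sampling coins tossed for $p$ so far in the stage, and let $Z'$ count the rounds completed so far. Freeze $a_p+\gamma s_p$ when $p$ leaves $U$. Then

$$\exp\Big(a_p+\gamma s_p-\rho(e^\gamma-1)n_p-\frac{Z'}{255}\Big)$$

is a supermartingale starting at $1$. Indeed, a sampling coin multiplies $e^{\gamma s_p}$ by $1+\rho(e^\gamma-1)$ in expectation, and $\mathbf Ee^{\eta}=256/255\le e^{1/255}$.

Sum over the at most $k$ pages and apply Jensen's inequality. As $\rho(e^\gamma-1)N\le\ell$, we get

$$\mathbf EA\le\ln k+\ell+\frac{\mathbf EZ}{255}\le2\ell+\frac{\mathbf EZ}{255}.\tag{6}$$

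*Conclusion.* Inequalities (4)–(6) give $\mathbf EG\le29m\ell+m\,\mathbf EZ/30$. Using $mZ\le4G$, we obtain $\mathbf EG\le34m\ell$ and $\mathbf EZ\le136\ell$.

Each sampling coin is tossed after $r_t$ and $q_{r_t}$ are determined. So by (3), the expected sum of $q_{r_t}$ is at most $18\,\mathbf EG/\rho=O(mN)$. ∎

*Proof of the cost bound in Theorem 1.3.* Let $\Lambda=1+\ln\min\{k,1/\rho\}$. We bound the two sums in (1).

Consider a request for a page $p\notin M\cup U$. It lies in the first stretch of $p$, or in a stretch during which $p$ was discarded from $U$ at the end of a phase. At most $\mathsf{OPT}$ distinct pages are requested, and at most $c_i$ pages are discarded at the end of phase $i$. So there are at most $N(\mathsf{OPT}+K)$ such requests.

Next consider a late stage. List its initial unmarked pages in reverse order of leaving $U$, with those that never leave first. The $j$th page gets at most $N$ requests while unmarked, and $|U|\ge j$ at each of them. The sum of the miss probabilities of these requests is therefore at most

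$$N\sum_{j\le\min\{k,\,m/\rho\}}\min\{1,8m/j\}=O(mN\Lambda).$$

The late stage has $O(\Lambda)$ rounds.

A page enters the cache only through a token that increases $c$, or by ceasing to be a hole. The first happens at most $K$ times. The second is bounded within each round by Lemma 3.2. In addition, at most $m$ holes are released when a round ends, and at most $8m$ are released during or at the end of the period with $H=U$.

Together with Lemma 4.1, this shows that each epoch contributes $O(mN\Lambda)$ in conditional expectation. Requests for marked pages hit. By Lemma 3.1, the expected total cost is $O(N\Lambda)\cdot\mathbf E[\mathsf{OPT}]$, which is the stated bound. No step assumed that the requests are fixed in advance. ∎

## 5 Privacy Analysis

The following lemma completes the proof of Theorem 1.3.

**Lemma 5.1.** *For any attacker, let $X_i$ consist of its view in world $i$ together with all tokens and their times. Then $X_0\approx_{\varepsilon,\delta}X_1$.*

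*Proof.* We may fix the attacker's coins.

*An ideal experiment.* By Lemma 3.2(ii), the law of $X_i$ is unchanged if we discard the cache and draw each bit with a fresh coin of bias $q_{r_t}$. It is also unchanged if we start the token monitors of both $x_0$ and $x_1$ no later than step $t^*$, because a monitor cannot fire at count zero.

Now replace every monitor by an ideal one. The rules of Sections 3.1 and 3.2 still define a random process, which we call the *ideal experiment*. At most $T+2$ monitors are queried per step, so they draw at most $2T(T+2)\le4T^2$ noises. Coupling these one at a time shows that the real and ideal laws of $X_i$ are within total variation distance $\zeta=4T^2e^{-\ell}$.

We add a third world $\bot$ to the ideal experiment. In it no request arrives at step $t^*$, but the monitors are queried as usual.

In world $i\in\{0,1\}$, call a run *bad* if more than $6\ell$ of the first $w$ sampling coins tossed for $x_i$ after step $t^*$ succeed. Since $w\rho=\ell$, a Chernoff bound shows that this has probability at most $2^{-6\ell}\le e^{-\ell}$.

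*Transcripts.* The transcript $Y$ consists of $X_i$, the times at which rounds are completed, and the updated scores at those times. It does not contain the sampling coins. Let $P_0,P_1,P_\bot$ be its densities in the three worlds, and let $P_i^{\rm good}$ be the density restricted to runs that are not bad. We show that for $i\in\{0,1\}$,

$$P_i^{\rm good}(Y)\le e^{30\rho}P_\bot(Y)\qquad\text{and}\qquad P_\bot(Y)\le e^{5\rho}P_i(Y).\tag{7}$$

Fix $Y$ and write $x=x_i$. The transcript determines $t^*$, $x_0$, $x_1$ and every other request. It also determines $M$, $U$, $m$, the rounds, and the values of $\lambda$ and $a$ in each round. With these fixed, the following components use separate randomness:

- each token monitor;
- each early round, including the bits of its requests for pages of $U$;
- each remaining bit.

In each world, the density of $Y$ is therefore a product with one factor per component. The withheld bit influences nothing in the ideal experiment, so it contributes no factor.

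At most two factors differ between worlds $i$ and $\bot$. The first belongs to the token monitor of $x$ that is running at step $t^*$. Its queries differ by at most $1$, so by Lemma 2.1 it changes by a factor of at most $e^{3\rho}$.

The second exists only if request $t^*$ falls in an early round with $x\in U$, and it is the factor of that round. Later rounds are unaffected, because their starting scores are part of $Y$. If there is no second factor, (7) follows. Otherwise we argue as follows.

*The round containing $t^*$.* Suppose that $J$ requests for $x$ follow $t^*$ in this round while $x\in U$. Let $\omega\in\{0,1\}^J$ be their sampling coins, with product law $\mu$. Let $\omega_0$ be the coin of request $t^*$. Fix all other sampling coins of the round.

Given all these coins, let $\Phi(\omega_0,\omega)$ be the density of the round's part of $Y$. It is the product of the probabilities of the observed bits, the probability of the monitor's outcome, and the density of the new scores if the round is complete. Put

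$$Q=\sum_\omega\mu(\omega)\Phi(0,\omega).$$

The round contributes $Q$ in world $\bot$. In world $i$ it contributes

$$(1-\rho)Q+\rho\sum_\omega\mu(\omega)\Phi(1,\omega)\ \ge\ e^{-2\rho}Q.$$

Averaging over the fixed coins and including the token factor proves the second inequality of (7).

Call $\omega$ *good* if $J<w$, or if at most $6\ell$ of its first $w$ entries equal $1$. A run that is not bad has a good $\omega$. We claim that

$$\sum_{\omega\text{ good}}\mu(\omega)\Phi(1,\omega)\le28\,Q.\tag{8}$$

This gives the first inequality of (7), since $e^{3\rho}(1+27\rho)\le e^{30\rho}$.

To prove (8), consider lowering $s_x$ by one over a period that contains at most $w$ observed requests for $x\in U$. By (2), this raises $q_x$ by an amount in $[0,\gamma/w]$. It has three effects.

- Each observed miss becomes at least as likely.
- Each observed hit keeps at least a fraction $1-2\gamma/w$ of its probability, because $q_x\le1/2$. Together the hits keep a fraction of at least $1-2\gamma$.
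- Each query of the round monitor changes by at most $\gamma/w$. By Lemma 2.1, its outcome keeps at least a fraction $e^{-3\gamma}$ of its probability.

The combined loss is a factor of at most $e^{3\gamma}/(1-2\gamma)\le2$.

If $J<w$, lower $s_x$ from step $t^*$ to the end of the round. The density of the new score of $x$ changes by a further factor of at most $e$. Hence $\Phi(1,\omega)\le2e\,\Phi(0,\omega)$, and (8) follows.

If $J\ge w$, we postpone the sample instead of deleting it. Let $j\le w$ satisfy $\omega_j=0$, and let $\omega^{j}$ be $\omega$ with entry $j$ changed to $1$. Under $(0,\omega^{j})$, the count $s_x$ is one lower than under $(1,\omega)$ from step $t^*$ until the $j$th of these requests is sampled. Afterwards the counts agree, so the scores have the same density. Therefore

$$\Phi(1,\omega)\le2\,\Phi(0,\omega^{j}).$$

A good $\omega$ has at least $w-6\ell\ge w/2$ such positions $j$, and $\mu(\omega)\le\mu(\omega^{j})/\rho$. Each vector equals $\omega^{j}$ for at most $6\ell+1$ pairs $(\omega,j)$ with $\omega$ good. Averaging over $j$ gives

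$$\sum_{\omega\text{ good}}\mu(\omega)\Phi(1,\omega)\le\frac4{w\rho}\sum_{\omega\text{ good}}\ \sum_{j\le w:\ \omega_j=0}\mu(\omega^{j})\Phi(0,\omega^{j})\le\frac{4(6\ell+1)}{\ell}\,Q\le28\,Q.$$

This proves (8), and hence (7).

*Back to the real algorithm.* Since $35\rho\le\varepsilon$, (7) shows that $X_0\approx_{\varepsilon,e^{-\ell}}X_1$ in the ideal experiment. In the real one, the additive error is at most $e^{-\ell}+(1+e)\zeta\le16T^2e^{-\ell}\le\delta$. ∎

*Proof of Theorem 1.6(i).* Generate tokens as in Section 3.1 and run Marker on them. Let $C_{t+1}$ be its cache after step $t$, and use no dummy misses. For a fixed request sequence, the tokens do not depend on the rest of the algorithm. Content-DP therefore follows from Lemma 5.1 by post-processing.

Marker has the phases of Section 3.1, and makes at most $c_iH_k$ loads in expectation in phase $i$ [FKL+91]. By Lemma 3.1 it makes at most $9H_k\,\mathsf{OPT}$ loads in expectation. A miss on $p$ lies in the first stretch of $p$, or in a stretch during which Marker evicted $p$. So the expected number of misses is at most $N(1+9H_k)\,\mathsf{OPT}$. Now apply (1). ∎

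## 6 Lower Bounds

Both proofs use group privacy in the following form. If an $(\varepsilon,\delta)$ inequality is applied along a chain of at most $L$ changes, an event of probability $\pi$ at one end has probability at most

$$e^{\varepsilon L}(\pi+\delta/\varepsilon)\tag{9}$$

at the other.

### 6.1 Probe-DP

*Proof of Theorem 1.4.* We may assume $L\ge1$. Split time into $\lceil T/L\rceil$ blocks of length at most $L$. Each block repeats one independent, uniformly random page. Then $\mathsf{OPT}\le2T/L$.

Fix a time $t$, and let $p$ be the page of its block. Replace the earlier requests of that block by a fixed page. Now $C_t$ is independent of $p$, so request $t$ hits with probability at most $k/n$.

Undo the replacements one at a time. None is at time $t$, so $b_t$ belongs to the view in each comparison. By (9), averaged over the pages, request $t$ of the original sequence hits with probability at most $e^{\varepsilon L}(k/n+\delta/\varepsilon)\le1/2$. Thus $T/2\le2\alpha T/L+T/4$, which gives $\alpha\ge L/8$. ∎

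Under the assumptions of Corollary 1.5 we have $L=\Omega(\log T)$, so the corollary follows from Theorems 1.3 and 1.4.

### 6.2 Content-DP

We combine the coupon-collector form of the $H_k$ lower bound with short bursts at random times. A competitive cache changes rarely, so private contents cannot react within a burst.

*Proof of Theorem 1.6(ii).* We may assume $\alpha\le T^{0.1}$, since otherwise the bound holds for large $T$. Use pages $0,1,\dots,k$, and set

$$W=\lfloor T^{1/4}\rfloor,\qquad L=\Big\lfloor\frac{\ln T}{8\varepsilon}\Big\rfloor,\qquad S=\Big\lfloor\frac{T}{WL}\Big\rfloor\ge\frac{T^{0.7}}{\ln T}.$$

Form $W$ windows, each consisting of $S$ slots of $L$ steps. Independently in each window, choose a uniform slot and fill it with a *burst* of requests for one uniform page of $\{1,\dots,k\}$. All other requests are for page $0$.

Any sequence with at most one burst per window has $\mathsf{OPT}\le W+1$. The algorithm's expected cost on it is therefore at most $B=3T^{0.35}$.

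*The algorithm's cost.* Fix a window and the bursts in all other windows. Let $\mathcal R^-$ have no burst in this window, and let $\mathcal R_{j,p}$ have a burst for $p$ in slot $j$. Let $t_j$ be the first step of slot $j$.

On $\mathcal R^-$, page $0$ is requested at each $t_j$, so $\sum_j\mathbf{Pr}[0\notin C_{t_j}]\le B$. Whenever page $0$ is cached, some page of $\{1,\dots,k\}$ is not. Hence, for uniform $j$ and $p$,

$$\mathbf{Pr}[p\notin C_{t_j}]\ge\frac{1-B/S}{k}=\frac{1-o(1)}k.$$

The same bound holds on $\mathcal R_{j,p}$, which agrees with $\mathcal R^-$ before $t_j$.

Let $E_{j,p}$ be the event that $p\in C_{t+1}\setminus C_t$ for some $t$ in slot $j$. Each such event requires its own load, so $\sum_{j,p}\mathbf{Pr}[E_{j,p}]\le B$ on $\mathcal R^-$. By (9), the average probability of $E_{j,p}$ on $\mathcal R_{j,p}$ is at most

$$T^{1/8}\Big(\frac{B}{Sk}+\frac\delta\varepsilon\Big)\le\frac{3T^{-0.225}\ln T+T^{-0.025}}{k}=\frac{o(1)}k.$$

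So with probability at least $1/(2k)$, page $p$ is absent throughout its burst and all $L$ requests miss. The expected cost is at least $WL/(2k)$. For large $T$, this is more than twice the additive term $T^{1/20}$.

*The optimum.* Greedily split the windows into maximal runs whose bursts omit some page of $\{1,\dots,k\}$. An offline schedule keeps every page except the omitted one, so it pays $k$ initially and at most one load per run.

Extend the random sequence of burst pages indefinitely. The run lengths are independent and identically distributed, with mean $kH_k-1$. The run containing window $W$ continues for at most $kH_k$ further windows in expectation. By Wald's identity, the expected number of runs needed to cover $W$ windows is at most $(W+kH_k)/(kH_k-1)$. Since $W\ge k^3$, we get $\mathbf E[\mathsf{OPT}]=O(W/(kH_k))$.

Comparing the two costs gives $\alpha=\Omega(LH_k)=\Omega(\varepsilon^{-1}\log k\log T)$. ∎
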